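# The Limits of Bridge Equivalence and Temporal Repetition for Integer Flows with Bridge Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A bridge capacity bounds the total flow that is on an arc at one time. Kinscherff and Hamacher solved the integer maximum dynamic flow problem on series-parallel networks with one bridge separating source and sink. There, the optimum is independent of the position of the bridge, computable in polynomial time, and attained by repeating simple patterns. We determine how far these three properties extend.

The first holds for arbitrary graphs and any number of separating bridges, by a min-max formula that an integer flow without waiting attains. Every graph with a bridge that can be bypassed yields a counterexample once two bridges are added in series.

The other two properties break down on paths. With an unbounded number of bridges the problem is weakly coNP-complete, and optimal flows need circuits of superpolynomial size unless NP ∩ coNP has polynomial-size circuits. For each fixed $k\ge3$, there are paths with $k$ bridges and horizon $T$ on which describing any optimal flow by concatenation and nested repetition takes $\Omega(T^{1-2/k})$ instructions.

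**Keywords:** Bridge Capacity, Maximum Dynamic Flow, Temporally Repeated Flows, Earliest Arrival Flows, Lower Bounds

## 1 Introduction

The classical maximum dynamic flow problem has a very simple solution. Ford and Fulkerson [FF58] showed that it suffices to repeat one static flow over time, and that neither fractional values nor waiting at nodes are of any use. Successive shortest paths even give an *earliest arrival flow*, which maximizes the amount delivered by every time step simultaneously [Min73, HT94].

Melkonian [Mel07] introduced arcs that can carry only a limited total load, and proved that the resulting *bridge problem* is weakly NP-hard. Dressler and Skutella [DS11] gave an approximation scheme for fractional flows. Kinscherff and Hamacher [KH17] proved that the integer problem is strongly NP-hard. They also solved it on series-parallel graphs with a single bridge whose removal separates source and sink. Their solutions are *modified temporally repeated flows*, and remain optimal when the bridge is moved to another place in the series composition. They call networks related in this way *bridge equivalent*. This paper is about the limits of these positive results.

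We use the hybrid model of [KH17]. A network $G=(V,A,u,\tau)$ has a source $s$, a sink $d$ reachable from $s$, and positive integer capacities $u(a)$ and transit times $\tau(a)$. All numbers, including the horizon $T$, are encoded in binary. The amount entering arc $a$ at time $t$ is $f(a,t)\ge0$, and it vanishes unless $0\le t\le T-\tau(a)$. Every arc is either a *highway*, with $f(a,t)\le u(a)$, or a *bridge*, with

$$\sum_{t'=t}^{t+\tau(a)-1}f(a,t')\le u(a)\qquad\text{for all }t.\tag{1}$$

The value of a flow is its net inflow at $d$. Unless stated otherwise, flows are integer and do not wait at intermediate nodes. We call their units *cars*. Any flow, also a fractional one with waiting, contains a family of timed $s$–$d$ walks, or *trips*, whose total weight is at least its value.

When waiting is allowed, a bridge acts as a station with $u(a)$ servers and constant service time. Friedman [Fri65] showed that the order of such stations in a line does not affect the output. The formula we use is a min-plus convolution, as is customary for such systems in network calculus [LT01]. Our contribution is that the formula can be attained without queues, although the highways between the bridges let cars overtake each other and bunch up.

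For the size of optimal solutions, the closest result we know is by Bläsius, Feilhauer and Westenfelder [BFW23]. They show that time-dependent capacities can force exponentially many changes in a flow. Our networks are constant over time, and our bounds also apply to compressed descriptions. This distinction matters because one bridge can already force exponentially many changes.

Section 2 proves the min-max formula. Section 3 gives three lower bounds on path graphs. Section 4 shows by examples that separation is exactly the condition under which the structural results hold.

## 2 Bridges in Series

**Definition 1.** An arc is *separating* if every directed $s$–$d$ path contains it. A network is *bridge serial* if all its bridges are separating.

Let $G$ be bridge serial, with bridges $b_1,\dots,b_k$ of capacities $u_i$ and transit times $\tau_i$. The highways may form any graph. For $n\in\mathbb N^k$, where $0\in\mathbb N$, write $n\cdot u=\sum_i n_iu_i$ and $n\cdot\tau=\sum_i n_i\tau_i$.

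Consider static flows in $G$ with capacities $u$ and costs $\tau$ on all arcs. Run the successive shortest path algorithm, augmenting one unit at a time up to the maximum value $J$. This gives minimum cost flows $y^0=0,y^1,\dots,y^J$, where $y^j$ has value $j$. The difference $\chi_j=y^j-y^{j-1}$ is the signed incidence vector of a simple residual path $P_j$. Let $L_j$ be its length, and for $v\in P_j$ let $q_j(v)$ be the length of its part from $v$ to $d$.

We use two standard facts (see [FF58, AMO93, HT94]). First, residual distances from $s$ and to $d$ never decrease during the algorithm. Hence $L_1\le\dots\le L_J$, $\;0\le q_j(v)\le L_j$, and

$$0\le q_j(v)-q_i(v)\le L_j-L_i\qquad\text{for }i<j,\ v\in P_i\cap P_j.\tag{2}$$

Second, for $r\in\mathbb Z$, minimum cost flow duality gives

$$F(r):=\sum_{j=1}^J(r-L_j)^+=\min_{\pi(s)=0,\ \pi(d)\ge r}\ \sum_{a=(v,w)}u(a)\bigl(\pi(w)-\pi(v)-\tau(a)\bigr)^+,\tag{3}$$

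and the minimum is attained by an integer vector $\pi$. The function $F$ is convex, with increments

$$F(r+1)-F(r)=\alpha(r):=|\{j:L_j\le r\}|.$$

If all arcs were highways, the optimum would be $F(T+1)$. To account for the bridges, define

$$\Phi(t)=\min_{n\in\mathbb N^k}\bigl(n\cdot u+F(t-n\cdot\tau)\bigr),\qquad t\in\mathbb Z.\tag{4}$$

This function is integer and nondecreasing, vanishes for $t\le0$, and satisfies

$$\Phi(t)=\min\Bigl\{F(t),\ \min_i\bigl(\Phi(t-\tau_i)+u_i\bigr)\Bigr\}.\tag{5}$$

### 2.1 An Upper Bound

**Proposition 1.** *No flow in a bridge serial network has value above $\Phi(T+1)$, even if it is fractional and may wait.*

*Proof.* Fix $n\in\mathbb N^k$. Let $\pi$ be an integer minimizer in (3) for $r=T+1-n\cdot\tau$, and put $z_a=(\pi(w)-\pi(v)-\tau(a))^+$ for $a=(v,w)$.

Let $U_i$ be the set of nodes reachable from $s$ without $b_i$. Then $d\notin U_i$, and $b_i$ is the only arc leaving $U_i$. Define
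$$\pi'(v)=\pi(v)+\sum_{i:\,v\notin U_i}n_i\tau_i,$$
so that $\pi'(s)=0$ and $\pi'(d)>T$.

Every trip has a first arc $a=(v,w)$ that it leaves before time $\pi'(w)$. It enters this arc during $[\pi'(v),\pi'(w)-\tau(a))$. For a highway, this interval has at most $z_a$ time steps and admits at most $u(a)z_a$ units. For $a=b_i$, it has at most $z_a+n_i\tau_i$ steps and admits at most $u_iz_a+n_iu_i$ units by (1). Summing over all arcs gives $F(r)+n\cdot u$. $\square$

### 2.2 A Flow without Waiting

We prescribe the arrivals at the sink according to $\Phi$ and trace them backwards along the augmenting paths. Superposing residual paths over time is the technique of [Min73, HT94]. Here each path is used at a set of times that need not be an interval.

> **Algorithm 1.** Maximum dynamic flow in a bridge serial network
>
> 1. Compute $P_1,\dots,P_J$ and $\Phi(0),\dots,\Phi(T+1)$.
> 2. For $j=1,\dots,J$ set $Y_j=\{t\in\{0,\dots,T\}:\Phi(t+1)-\Phi(t)\ge j\}$.
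> 3. For each arc $a=(v,w)$ and time $\theta$, let $f(a,\theta)$ be the sum of $\chi_j(a)$ over all $j$ with $\chi_j(a)\ne0$ and $\theta+q_j(v)\in Y_j$.

**Lemma 1.** *The increments of $\Phi$ are at most $J$. If $t\in Y_j$, then $t\ge L_j$, and for each $i<j$ all integers in $[t-(L_j-L_i),\,t]$ belong to $Y_i$.*

*Proof.* Let $K(t)$ be the smallest value of $n\cdot\tau$ among the minimizers in (4). We first show that $K$ is nondecreasing. Suppose that $t<t'$ and $K:=K(t)>K':=K(t')$. Let $c,c'$ be the corresponding values of $n\cdot u$. Then
$$c+F(t-K)<c'+F(t-K'),\qquad c'+F(t'-K')\le c+F(t'-K).$$
Adding gives $F(t'-K')-F(t-K')<F(t'-K)-F(t-K)$, which contradicts convexity.

Inserting the minimizer for $t$ into (4) at $t+1$, and vice versa, yields

$$\alpha\bigl(t-K(t+1)\bigr)\le\Phi(t+1)-\Phi(t)\le\alpha\bigl(t-K(t)\bigr).\tag{6}$$

So the increments are at most $J$, and $t\in Y_j$ implies $t\ge t-K(t)\ge L_j$.

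Clearly $t\in Y_i$ for $i<j$. If $t-(L_j-L_i)\le t'<t$, then $t'-K(t'+1)\ge t'-K(t)\ge L_i$. The left inequality of (6) now gives $t'\in Y_i$. $\square$

**Lemma 2.** *The function $f$ is an integer flow without waiting in the network in which all arcs are regarded as highways. The number of cars arriving before time $t$ is $E(t):=\Phi(\min\{t,T+1\})$.*

*Proof.* Each pair $(j,t)$ with $t\in Y_j$ contributes a signed unit path in the time-expanded network. This path visits $v\in P_j$ at time $t-q_j(v)\in[0,T]$. Hence flow is conserved at every intermediate node and time step. The number of arrivals before $t$ is $\sum_j|Y_j\cap(-\infty,t)|=E(t)$.

Fix $a=(v,w)$ and $\theta$. Suppose that $i<j$ and that $\chi_i(a)$ and $\chi_j(a)$ are nonzero. By (2) and Lemma 1, $\theta+q_j(v)\in Y_j$ implies $\theta+q_i(v)\in Y_i$. Thus Step 3 sums an initial segment of the nonzero terms $\chi_j(a)$. Consequently $f(a,\theta)=y^j(a)\in[0,u(a)]$ for some $j\ge0$. $\square$

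It remains to check (1). We show that the flow through *each* separating arc respects the capacity of *every* bridge. The identity (7) below says that its cumulative flow is a min-plus deconvolution of $E$, in the terminology of [LT01].

**Lemma 3.** *Let $M(\theta)$ be the number of cars of $f$ that enter a given separating arc before time $\theta$. Then $M(\theta+\tau_l)\le M(\theta)+u_l$ for all $\theta$ and $l=1,\dots,k$.*

*Proof.* Let the arc be $b=(v,w)$. Since costs are positive, $y^j$ decomposes into $j$ simple $s$–$d$ paths. Hence $y^j(b)=j$, and $\chi_j(b)=1$ for all $j$. Write $q_j=q_j(v)$ and $Q(r)=\sum_j(r-q_j)^+$. The $q_j$ are nondecreasing by (2), and
$$M(\theta)=\sum_j|Y_j\cap(-\infty,\theta+q_j)|.$$
We claim that

$$M(\theta)=\max_{t\in\mathbb Z}\bigl(E(t)-Q(t-\theta)\bigr).\tag{7}$$

For every $t$ we have

$$E(t)-M(\theta)\le\sum_j|Y_j\cap[\theta+q_j,t)|\le Q(t-\theta).\tag{8}$$

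To obtain equality, let $t$ be the smallest integer with
$$|\{j:t\in Y_j\}|<|\{j:\theta+q_j\le t\}|.$$
It exists, because the inequality fails for very small $t$ and holds for very large $t$. Let $i$ be the right-hand side at this $t$. Both index sets are initial segments of $\{1,\dots,J\}$, so $t\notin Y_i$.

By the minimality of $t$, all integers of $[\theta+q_j,t)$ lie in $Y_j$, for each $j$. So the second inequality in (8) is tight. The first is tight unless some $Y_j$ contains a time $t'$ with $t\le t'<\theta+q_j$. In that case $j>i$ and $t'-t<q_j-q_i\le L_j-L_i$. Lemma 1 then gives $t\in Y_i$, a contradiction. This proves (7).

By (5) and the monotonicity of $\Phi$, we have $E(t)\le E(t-\tau_l)+u_l$ for all $t$. Choosing $t$ to attain (7) at $\theta+\tau_l$, we get
$$M(\theta+\tau_l)=E(t)-Q(t-\tau_l-\theta)\le u_l+E(t-\tau_l)-Q(t-\tau_l-\theta)\le u_l+M(\theta).\qquad\square$$

**Theorem 1.** *In a bridge serial network the maximum flow value is $\Phi(T+1)$, whether or not fractional values or waiting are allowed. Algorithm 1 returns an integer earliest arrival flow without waiting.*

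*Proof.* By Lemmas 2 and 3, $f$ is feasible and delivers $\Phi(t+1)$ cars by each time $t\le T$. By Proposition 1 with horizon $t$, no flow delivers more. $\square$

**Corollary 1.** *For bridge serial networks the following hold.*

*(a) If the network is a series composition, permuting its components does not change the optimum.*

*(b) An optimal flow can be computed in pseudopolynomial time.*

*(c) For every fixed number of bridges, the optimal value can be computed in polynomial time.*

*Proof.* (a) The minimum cost $L_1+\dots+L_j$ of a static flow of value $j$ is the sum of the corresponding costs in the components. Hence $F$ and $\Phi$ do not depend on their order.

(b) Use (5) in Algorithm 1.

(c) Substitute (3) into (4). This gives a mixed integer linear program whose only integer variables are $n_1,\dots,n_k$. Such programs are solvable in polynomial time for fixed $k$ [Len83]. $\square$

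## 3 Lower Bounds on Path Graphs

We now show that Corollary 1(c) cannot be extended to arbitrary $k$ unless P = NP, and that optimal flows lose their simple form. Throughout this section, $G$ is a *pure path*: a single $s$–$d$ path all of whose arcs are bridges.

Let $H=T+1-\sum_i\tau_i$ be the number of possible departure times. A flow is determined by its *departure sequence* $x_0,\dots,x_{H-1}$, where $x_t$ cars leave $s$ at time $t$. Equivalently, it is given by the sorted departure times $0\le t_0\le t_1\le\dots\le H-1$ of its cars. Condition (1) becomes

$$t_{m+u_i}\ge t_m+\tau_i\tag{9}$$

for all $i$ and all $m$ for which both cars exist.

Here $J=\min_iu_i$ and $F(T+1-n\cdot\tau)=J(H-n\cdot\tau)^+$. Increasing $n_i$ by one for a bridge of capacity $J$ costs $J$ and raises $n\cdot\tau$ by at least one. So Theorem 1 reads

$$\mathrm{OPT}=\min\{n\cdot u:\ n\in\mathbb N^k,\ n\cdot\tau\ge H\}.\tag{10}$$

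### 3.1 The Optimal Value

**Theorem 2.** *Deciding whether a bridge serial network admits a flow of at least a given value is coNP-complete, even on pure paths.*

*Proof.* A minimizer in (4) at $t=T+1$ has entries at most $T+1$. It certifies a negative answer, since $F$ can be evaluated by linear programming.

Given positive integers $a_1,\dots,a_k,B$, it is NP-complete to decide whether $\sum_in_ia_i=B$ has a solution in $\mathbb N^k$ [Lue75]. Put $u_i=\tau_i=a_i$ and $H=B$. By (10), $\mathrm{OPT}\ge B+1$ holds exactly if there is no solution. $\square$

In particular, the bridge problem is not in NP unless NP = coNP. By Theorem 1, this also holds for fractional flows. By Corollary 1(b), the hardness for bridge serial networks is only weak.

### 3.2 Temporally Repeated Flows

We allow repetition with arbitrary periods, nested to any depth.

**Definition 2.** A *repetition program* is a list of lines, each defining a finite sequence. A line is a single number, the concatenation of two earlier lines, or an earlier line repeated consecutively any number of times. The program describes the sequence of its last line.

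The optimal flows of [KH17, Algorithm 1] on a path with one bridge have programs with a constant number of lines.

A *factor* of a sequence is a block of consecutive entries. We need a standard observation from grammar compression (compare [CLL+05]): a sequence described by $g$ lines has at most $g\ell$ distinct factors of length $\ell\ge2$. To see this, assign each factor to the first line containing it. In a concatenation, the factor crosses the joint. In a repetition, it can be shifted by whole periods so that it crosses the first joint. So each line receives fewer than $\ell$ factors.

**Theorem 3.** *Fix $k\ge3$. There are pure paths with $k$ bridges, arbitrarily large horizon $T$ and encoding length $O(\log T)$ on which every repetition program for the departure sequence of any optimal flow has $\Omega(T^{1-2/k})$ lines.*

*Proof.* Let $N$ be large. Choose distinct primes $N_1,\dots,N_{k-1}$ in $[N,2N]$, and let $U$ be their product. For $i<k$, let $u_i\in\{1,\dots,U-1\}$ be congruent to $1$ modulo $N_i$ and to $0$ modulo the other primes. Put
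$$\tau_i=ku_i-1\quad(i<k),\qquad u_k=U,\qquad\tau_k=kU.$$
For $m\ge0$ define
$$\rho(m)=\sum_{i<k}(m\bmod N_i),\qquad t^*_m=km-\rho(m).$$
These times increase, because

$$t^*_m-t^*_{m-1}=1+\sum_{i:\,N_i\mid m}N_i.\tag{11}$$

They satisfy (9), because $\rho(m+u_i)\le\rho(m)+1$ for $i<k$ and $\rho(m+U)=\rho(m)$. Set
$$m_0=2kNU,\qquad B=2m_0+2U-1,\qquad H=t^*_B+1.$$
Then $T=\Theta(N^k)$, and every optimal flow has at least $B+1$ cars. Let $t_0\le\dots\le t_B$ be the first departure times of such a flow.

*The middle cars are forced.* Every $m\ge m_0$ can be written as
$$m=\sum_{i<k}(m\bmod N_i)\,u_i+n_kU\qquad\text{with }n_k\in\mathbb N.$$
Applying (9) along this representation shows that two cars whose indices differ by $m$ depart at least $t^*_m$ steps apart.

Since $B\equiv-1\pmod U$, we have $\rho(m)+\rho(B-m)=\rho(B)$, and hence $t^*_m+t^*_{B-m}=t^*_B$. For $m_0\le m\le B-m_0$ it follows that
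$$t^*_m\le t_m\le t^*_B-t^*_{B-m}=t^*_m.$$
Strictly between the times $t^*_{m_0}$ and $t^*_{B-m_0}$, the departure sequence is therefore the indicator sequence of the times $t^*_m$.

*There are many factors.* Put $\ell=4kN$. As $k\ge3$ and $N$ is large, $\ell<U$. For $m_0<m\le m_0+U$, consider the factor of length $\ell$ starting at time $t^*_m$. It lies in the forced range. It contains the departures of the cars $m,\dots,m+2N$, since $t^*_{m+2N}-t^*_m\le2kN+\rho(m)<\ell$.

By (11), this factor determines the set of all $j\in\{1,\dots,2N\}$ for which some $N_i$ divides $m+j$. This set has at most $2k$ elements, and for each $i$ one of them is congruent to $-m$ modulo $N_i$. By the Chinese remainder theorem, at most $(2k)^{k-1}$ of our $U$ indices $m$ give the same factor. Hence the number of lines is at least
$$\frac{U}{(2k)^{k-1}\ell}=\Omega(N^{k-2})=\Omega(T^{1-2/k}).\qquad\square$$

Every departure sequence has a program with $O(T)$ lines. So the exponent in Theorem 3 approaches the best possible one as $k$ grows.

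### 3.3 Arbitrary Descriptions

One might hope for another compact format from which the flow at a given time can be read off efficiently. Any such format gives a small Boolean circuit that computes $x_t$ from the binary digits of $t$. We show that these circuits would separate disjoint NP sets, a task studied by Grollmann and Selman [GS88] in connection with cryptography. The time needed to find the description plays no role in the argument.

**Theorem 4.** *Suppose that every pure path instance has an optimal flow for which $t\mapsto x_t$ is computed by a circuit of size polynomial in the encoding length. Then for any two disjoint languages $\mathcal L_0,\mathcal L_1\in\mathrm{NP}$ there are polynomial-size circuits that accept all words of $\mathcal L_0$ and reject all words of $\mathcal L_1$. In particular, $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$.*

*Proof.* Fix an input length. We build one path, of polynomial encoding length, on which every optimal flow separates the two languages at this length.

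*A system of equations.* For $\sigma\in\{0,1\}$, take a NAND circuit whose inputs are a word $w^\sigma$, a witness, and a switch bit $z^\sigma$. It accepts if and only if $z^\sigma=1$ or the witness proves $w^\sigma\in\mathcal L_\sigma$.

Introduce a variable for each input bit and each gate, and a slack variable for each gate. Give each of these variables $v$ a partner $\bar v$, and impose:

- $v+\bar v=1$ for every pair;
- $v'+v''+2g+h=3$ for every gate $g$ with inputs $v',v''$ and slack $h$;
- $g=1$ for the output gate.

We call these variables and equations *side $\sigma$*. Its solutions in nonnegative integers are the accepting computations. For each word $w$, side $\sigma$ has a solution with $w^\sigma=w$ and $z^\sigma=1$. It has one with $w^\sigma=w$ and $z^\sigma=0$ exactly if $w\in\mathcal L_\sigma$.

Link the two sides by the equations $w^0_j+\bar w^1_j=1$ for all positions $j$. Write the whole system as $C\xi=r$, with rows $e=0,\dots,R-1$. The entries of $C$ lie in $\{0,1,2\}$. As the languages are disjoint, the system has no solution in nonnegative integers with $z^0=z^1=0$.

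*A single equation.* We use the usual digit encoding for knapsack problems. Let $p$ be the number of variable pairs and let $\beta=2p+4$. Define
$$a_v=\beta^R+\sum_eC_{ev}\beta^e\quad\text{for each of the $2p$ variables},\qquad B=p\beta^R+\sum_er_e\beta^e.$$
Suppose that $\sum_va_v\xi_v=B$ with nonnegative integers $\xi_v$. Then $\sum_v\xi_v\le p$, so each entry of $C\xi$ is smaller than $\beta$. Comparing digits gives $C\xi=r$.

For a solution of side 0 with input $w$, the sum of $a_v\xi_v$ over that side depends only on $w$. Call it $m_w$. It is computable from $w$ in polynomial time. For a solution of side 1 with the same input, the corresponding sum is $B-m_w>0$.

*The path.* For each variable $v$, take a bridge of capacity $a_v$ and transit time $3a_v$. For the two variables $z^0$ and $z^1$, use transit time $3a_v-1$ instead. Add one bridge of capacity 1 and transit time 2, and set $H=3B$.

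A vector $n$ with $n\cdot\tau\ge3B$ and $n\cdot u\le B$ would satisfy $n\cdot u=B$ and use only bridges with $\tau_i=3u_i$. It would thus solve the system with $z^0=z^1=0$. Hence $\mathrm{OPT}\ge B+1$ by (10).

Let $t_0\le\dots\le t_B\le3B-1$ be the first departure times of any optimal flow. Fix a word $w$, put $m=m_w$, and take a solution of each side with input $w$. Applying (9) along the variables of value one on each side gives
$$t_m-t_0\ge3m-z^0,\qquad t_B-t_m\ge3(B-m)-z^1.$$
Therefore
$$3m-z^0\le t_m\le3m-1+z^1.$$

If $w\in\mathcal L_0$, we may take $z^0=0$ and $z^1=1$. Then $t_m=3m$, so $x_{3m}\ge1$. If $w\in\mathcal L_1$, we may take $z^0=1$ and $z^1=0$. Then $t_m=3m-1$, and the bridge of transit time 2 forces $x_{3m}=0$.

Evaluating the circuit for the flow at time $3m_w$ thus separates the languages. The last assertion is the case in which they are complements of each other. $\square$

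Some complexity assumption is unavoidable here. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then $\Phi$ has polynomial-size circuits, and so does the departure sequence that Algorithm 1 produces on a path.

## 4 Bridges That Can Be Bypassed

Finally, we show that the hypothesis of Theorem 1 is needed for every single bridge. Let $G_0$ be a directed graph with source, sink and a prescribed set of bridge arcs, in which every arc lies on a simple source–sink path. An *extension* of $G_0$ is obtained by composing it in series with further single arcs, in any order, and choosing all capacities and transit times.

Suppose that a bridge $a$ of $G_0$ is not separating. Take a simple source–sink path $P$ through $a$. A source–sink path avoiding $a$ has a last node on the part of $P$ before $a$, and after it a first node on the part of $P$ behind $a$. The segment between these nodes is a detour around $a$ that is internally disjoint from $P$.

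In both examples below, $\Lambda$ is the number of arcs of $G_0$, and we add two bridges $g,g'$ of capacity 1 in series. The remaining data are chosen as follows.

- All arcs of $G_0$ other than $a$ have capacity 3.
- The arcs of $P$ other than $a$ have transit time 1.
- The detour is longer than the part of $P$ it replaces by exactly $D$, where $D\ge\Lambda$ is specified below. This is possible with positive integer transit times.
- All other arcs of $G_0$ have transit time $T+1$.

This leaves a *fast* route through $a$ and a *slow* route around it. The *delay* of a car at a node of the fast route is measured against a fast car that starts at time 0 and does not wait. The *slack* is $T$ minus the length of the fast route.

**Example 1.** Let $\tau(g)=\tau(g')=\Lambda$, $\;u(a)=1$, $\;\tau(a)=2\Lambda$ and $D=\Lambda$, and let the slack be $\Lambda$.

Consider the order $g,G_0,g'$. Two cars would have to enter each of $g$ and $g'$ with delays $0$ and $\Lambda$. Delays never decrease, so both cars would be fast and would overload $a$. Hence the integer optimum is 1. A fractional flow of value $3/2$ sends half a unit on the fast route at each of the times $0$ and $\Lambda$, and half a unit on the slow route at time 0.

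In the order $g,g',G_0$, a slow car at time 0 and a fast car at time $\Lambda$ are feasible. This is the only way to send two cars, and both arrive with delay $\Lambda$. A single car could arrive with delay 0, so there is no integer earliest arrival flow.

**Example 2.** Let $\tau(g)=\tau(g')=2\Lambda$, $\;u(a)=2$, $\;\tau(a)=7\Lambda$ and $D=3\Lambda$. Let the slack be $6\Lambda$, and use the order $g,G_0,g'$.

With waiting, send a slow car at time 0 and fast cars at times $2\Lambda$ and $4\Lambda$. Let them enter $g'$ with delays $4\Lambda$, $2\Lambda$ and $6\Lambda$, respectively. This is feasible.

Now suppose that three cars travel without waiting. At most two can use $a$, so one of them is slow, say the $i$-th to depart. Cars depart at least $2\Lambda$ apart, so a car that overtook another would reach $g'$ at most $\Lambda$ ahead of it and overload $g'$. The order is therefore preserved, and the last car enters $g'$ with delay at least
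$$2\Lambda(i-1)+3\Lambda+2\Lambda(3-i)=7\Lambda.$$
This exceeds the slack, so at most two cars can be sent without waiting.

**Theorem 5.** *For $G_0$ as above, the following are equivalent. Statements (b)–(e) are required for every extension of $G_0$ and every horizon.*

*(a) Every bridge of $G_0$ is separating.*

*(b) The integer and the fractional optimum coincide.*

*(c) The integer optimum does not depend on the order in which $G_0$ and the added arcs are composed.*

*(d) There is an integer earliest arrival flow.*

*(e) Allowing waiting does not increase the integer optimum.*

*Proof.* If (a) holds, all extensions are bridge serial, and Theorem 1 and Corollary 1(a) give (b)–(e). If (a) fails, Example 1 refutes (b), (c) and (d), and Example 2 refutes (e). $\square$

## 5 Conclusion

Bridge equivalence requires neither a series-parallel graph nor a single bridge. In the sense of Theorem 5, it requires exactly that no bridge can be bypassed. The same condition governs integrality, waiting and earliest arrival flows.

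The algorithmic results for one bridge reach less far. The optimal value remains polynomially computable for each fixed number of separating bridges, but not for arbitrarily many unless P = NP. Descriptions by nested repetition already become exponentially long on a path with three bridges. We leave open whether a pure path with two bridges always has an optimal flow with a repetition program of polynomial length.
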